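\documentclass[11pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\esslim}{ess\,lim}
\numberwithin{equation}{section}
\title{Consumption thresholds with endogenous reference point and drawdown constraint in incomplete markets with continuous prices}
\author{Claude}
\date{Autonomous unpublished manuscript}

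\begin{document}
\maketitle

\begin{abstract}
Liang, Luo and Yuan studied an agent who measures consumption against a fraction of its past peak and must keep it above a second fraction. For a piecewise exponential utility in the Black--Scholes market, they described consumption by five wealth thresholds. We prove a five-threshold theorem for every market with continuous semimartingale prices that has a local martingale deflator and in which a perpetuity can be replicated at its deflator price. The market may be incomplete and non-Markovian. The utility may be any increasing, strictly concave $C^1$ function that is bounded above. The thresholds are random, some may coincide, and the last is allowed to be infinite. The key step is a pathwise exchange of consumption plans, which shows that the value function is supermodular in wealth and peak. A three-state example shows that the theorem fails if prices can jump. In the Black--Scholes market we compute the thresholds and the portfolio. The strategy of Liang, Luo and Yuan turns out to be suboptimal, for the reason found by Kim and Wong in related models.
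\end{abstract}

\section{Introduction}
A household that spends more than ever before acquires a standard against which its later spending will be judged. One expects it to take this step only when it is rich enough, and one expects a richer household to be at least as willing to take it. The second expectation is less obvious than it looks. A richer household holds a different portfolio, and if some risks cannot be hedged, it may have more to fear from a high standard.

We study this question in the model of \citet{LLY}. Let $h_t=h_0\vee\sup_{s\le t}c_s$ be the peak of consumption. The agent must keep $c_t\ge\lambda h_t$ and receives the utility
\[
U(c_t,h_t)=u(c_t-\alpha h_t),\qquad 0\le\lambda\le\alpha<1.
\]
In \citet{LLY} the market is of Black--Scholes type, and
\begin{equation}\label{expu}
u(v)=\frac{1-e^{-\beta_1v}}{\beta_1}\quad(v<0),\qquad u(v)=\frac{1-e^{-\beta_2v}}{\beta_2}\quad(v\ge0).
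\end{equation}
Their main results, Theorems 4.1 and 4.4, describe consumption by five levels of wealth. Below $W_{\rm bkrp}$ the constraint cannot be met. Consumption stays at $\lambda h$ up to $W_{\rm low}$, passes $\alpha h$ at $W_{\rm ref}$ and reaches $h$ at $W_{\rm peak}$. The peak is raised at $W_{\rm updt}$.

Our main result, Theorem \ref{main}, establishes this structure without completeness, without a Markov property and without a formula for $u$. We assume that prices are continuous semimartingales, that a local martingale deflator exists, and that a perpetuity is replicable at its deflator price. This covers every It\^o model with a constant positive interest rate and a bounded market price of risk, whatever drives its coefficients. On the preference side, $\alpha>0$ and $u$ is increasing, strictly concave, $C^1$ and bounded above. We obtain five ordered random thresholds that do not depend on the initial state. Optimal consumption is a continuous nondecreasing function of current wealth, given the peak and the market history, and the optimal peak is
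\[
H_t=h_0\vee\sup_{s\le t}\eta_s(X_s),
\]
where $X$ is optimal wealth and each random function $\eta_s$ is nondecreasing.

The central fact is that a higher peak raises the marginal value of wealth. To prove it, we take a poor agent with a high peak and a rich agent with a low peak. We exchange their peaks and give the larger consumption rate to the rich agent. Since wealth is continuous, the exchange can be stopped at a moment when both agents can continue with mixtures of the original plans. Continuity cannot be dropped. Proposition \ref{jump} gives a market with one price jump in which an agent with wealth $394$ raises the peak at once, while the same agent with wealth $536$ does not.

The closest later work is \citet{KW}. They observed that \citet{GHR} and \citet{DLPY} update the peak by a myopic rule that is not optimal, and they solved the Black--Scholes problem by dual singular control. Their discounted result treats $C^2$ utilities with nondecreasing relative risk aversion and a consumption floor equal to the reference level, which is the case $\lambda=\alpha$ here. It also allows nonlinear and multiplicative references, which we do not consider. In Section \ref{bs} we adapt their method to compute our thresholds in the Black--Scholes market for all $\lambda\le\alpha$. This shows that the updating rule of \citet{LLY} needs the same correction.

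In summary, the new results are the threshold theorem in incomplete markets, the exchange argument behind it, and the counterexample with jumps. We obtain a formula for the portfolio only in the Black--Scholes market.

Section \ref{model} sets up the problem. Section \ref{primal} constructs the thresholds, and Section \ref{thm} states the main theorem. Sections \ref{bs} and \ref{jumps} treat constant coefficients and jumps, and Section \ref{concl} concludes. The longer proofs are in the appendices.

\medskip
\noindent{\bf Related literature.} Ratchet and drawdown constraints on consumption go back to \citet{Dyb} and \citet{Arun}. In a complete market the problem can be solved against a single state price density. This is the route of \citet{Rie}, who uses the Wiener--Hopf factorization, and of \citet{JP}, who reduce the choice of the peak to optimal stopping. Recent extensions treat a finite horizon \citep{GGZL}, two adjustable standards \citep{Jeon}, and costly consumption adjustment with a mean-reverting risk premium \citep{HJO}. For incomplete semimartingale markets, \citet{Tan} proves existence and duality under a drawdown constraint, with no reference point. Her more detailed description of the optimizer concerns complete markets.

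We borrow several ideas. The peak is treated as a separate control, as in \citet{JP} and \citet{KW}, and the running essential supremum comes from \citet{Tan}. Optimal controls given by running suprema are familiar from \citet{BEK}. Deriving monotone policies from supermodularity is the method of \citet{Top}, and our Lemma \ref{env} is an envelope argument in the spirit of \citet{BS}. For utility of terminal wealth, the role of price continuity in making optimal wealth monotone in initial capital appears in \citet{KS}.

\section{Model Formulation}\label{model}
Let $(\Omega,\mathcal F,\{\mathcal F_t\}_{t\ge0},\mathbb P)$ satisfy the usual conditions, with $\mathcal F_0$ trivial. We write $\E_\tau=\E[\,\cdot\mid\mathcal F_\tau]$. Statements at a stopping time $\tau$ are understood on $\{\tau<\infty\}$, and ``a.e.'' refers to $dt\otimes d\mathbb P$.

The bank account $R$ is a strictly positive continuous adapted process. The risky prices, in units of $R$, form a finite-dimensional semimartingale $S$. A predictable $S$-integrable portfolio $\vartheta$ and a consumption rate $c\ge0$ generate the wealth process $X$ given by
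\begin{equation}\label{wealth}
d\Big(\frac{X_t}{R_t}\Big)=\vartheta_t\,dS_t-\frac{c_t}{R_t}\,dt.
\end{equation}

\begin{assumption}\label{A1}
The process $S$ is continuous. There is a strictly positive local martingale $Z$ such that $ZS$ is a local martingale. With $M=Z/R$, there is a wealth process $A$ with consumption rate $1$ such that
\[
M_\tau A_\tau=\E_\tau\int_\tau^\infty M_s\,ds\quad\text{for all stopping times }\tau.
\]
\end{assumption}

Thus $A$ is the price of a perpetuity. If $R_t=e^{rt}$ with $r>0$ and $Z$ is a martingale, the last condition holds with $A=1/r$. The filtration and $Z$ need not be continuous.

\begin{assumption}\label{A2}
We have $\gamma>0$, $0<\alpha<1$ and $0\le\lambda\le\alpha$. The function $u:\mathbb R\to\mathbb R$ is increasing, strictly concave and $C^1$, and $\bar u:=\sup u<\infty$. We normalize $u(0)=0$ and $u'(0)=1$.
\end{assumption}

\begin{definition}
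Given $x_0\ge0$ and $h_0>0$, a strategy $(c,\vartheta)$ is admissible if $c$ is optional, $h_t=h_0\vee\sup_{s\le t}c_s$ is finite, $c_t\ge\lambda h_t$, and the wealth process with $X_0=x_0$ is nonnegative.
\end{definition}

With $U(c,h)=u(c-\alpha h)$, the problem is
\begin{equation}\label{problem}
\sup_{(c,\vartheta)\ \rm admissible}\ \E\int_0^\infty e^{-\gamma t}U(c_t,h_t)\,dt.
\end{equation}
Throughout, we write
\[
a=1-\alpha,\qquad\delta=\alpha-\lambda,\qquad p(h)=u'(ah),\qquad P(h)=u'(-\delta h).
\]
Then $p(h)<1\le P(h)$ for $h>0$, and the maximizer of $U(c,h)-yc$ over $c\in[\lambda h,h]$ is
\begin{equation}\label{cstar}
c^*(y,h)=\begin{cases}\lambda h,&P(h)\le y\le\infty,\\ \alpha h+(u')^{-1}(y),&p(h)<y<P(h),\\ h,&y\le p(h).\end{cases}
\end{equation}

\begin{remark}
Finite horizons and deterministic mortality reduce to this setting. Suppose that utility is weighted by a positive continuous function $\varpi$ on $[0,T)$, scaled to have integral $1/\gamma$. Define a new clock by $e^{-\gamma t'}dt'=\varpi(t)dt$, and multiply $R$ and $X$ by $dt'/dt$. Then \eqref{wealth} keeps its form, and Assumption \ref{A1} asks for an annuity paying until $T$.
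\end{remark}

We close the section with the budget constraint.

\begin{lemma}\label{budget}
A nonnegative wealth process on $[\tau,\infty)$ satisfies $\E_\tau\int_\tau^\infty M_sc_s\,ds\le M_\tau X_\tau$. If $c\ge\lambda\chi$ for an $\mathcal F_\tau$-measurable $\chi>0$, then $X_\tau\ge\lambda\chi A_\tau$, and $c=\lambda\chi$ a.e.\ on the event where equality holds.
\end{lemma}
\begin{proof}
By integration by parts, $MX+\int_\tau^\cdot M_sc_s\,ds$ is a nonnegative local martingale after $\tau$, and hence a supermartingale. The second assertion follows from the definition of $A$.
\end{proof}

\section{Derivation of the Thresholds in Primal Form}\label{primal}
Assumptions \ref{A1} and \ref{A2} are in force in this section. We first allow the agent to choose the peak separately from consumption.

\begin{definition}
A \emph{state} at a stopping time $\tau$ is an $\mathcal F_\tau$-measurable pair $(\xi,\chi)$ with $\chi>0$ and $\xi\ge\lambda\chi A_\tau$. It is \emph{interior} if $\xi>\lambda\chi A_\tau$. A \emph{plan} from this state is a triple $(c,H,X)$ on $[\tau,\infty)$ such that:
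\begin{itemize}
\item $H$ is adapted, finite, right-continuous and nondecreasing, with $H_\tau\ge H_{\tau-}:=\chi$;
\item $c$ is optional and $\lambda H\le c\le H$ a.e.;
\item $X\ge0$ satisfies \eqref{wealth} for some portfolio, and $X_\tau=\xi$.
\end{itemize}
Its payoff is $\E_\tau\int_\tau^\infty e^{-\gamma(s-\tau)}U(c_s,H_s)\,ds$. The essential supremum of the payoffs is $\cV_\tau(\xi,\chi)$.
\end{definition}

Plans can be mixed with $\mathcal F_\tau$-measurable weights and joined at stopping times, and spare wealth can be left in the bank. Hence $\cV_\tau$ is concave with respect to such weights, nondecreasing in $\xi$ and nonincreasing in $\chi$. It is also local: on an event of $\mathcal F_\tau$ it depends only on the values of $(\tau,\xi,\chi)$ there. Buying $\lambda\chi$ perpetuities gives
\begin{equation}\label{bounds}
u(-\delta\chi)/\gamma\le\cV_\tau(\xi,\chi)\le\bar u/\gamma.
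\end{equation}
The next two lemmas are proved in Appendix \ref{appC}.

\begin{lemma}\label{exist}
From each state there is an optimal plan. It is unique, with $c$ determined a.e., and
\begin{equation}\label{esspeak}
H_t=\chi\vee\lim_{t'\downarrow t}\ \esssup_{s\in[\tau,t']}c_s\qquad(t\ge\tau),
\end{equation}
where the essential supremum refers to Lebesgue measure. For every stopping time $\nu\ge\tau$, the part of the plan after $\nu$ is optimal from $(X_\nu,H_\nu)$. Moreover, $\cV_\tau$ is strictly increasing and strictly concave in $\xi$.
\end{lemma}

\begin{lemma}\label{field}
Let $D_t=\{(x,h):h>0,\ x>\lambda hA_t\}$. There is an optional random field $V_t(x,h)$, $(x,h)\in D_t$, such that $V_\tau(\xi,\chi)=\cV_\tau(\xi,\chi)$ a.s.\ for every stopping time and every interior state. Almost surely, $V$ is right-continuous in $t$, concave in $(x,h)$, nondecreasing in $x$ and nonincreasing in $h$.
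\end{lemma}

The following lemma is the main step.

\begin{lemma}[Exchange]\label{swap}
Almost surely, for all $t$, all $x_1<x_2$ and all $0<h_1<h_2$ with $(x_1,h_2)\in D_t$,
\begin{equation}\label{super}
V_t(x_1,h_2)+V_t(x_2,h_1)\le V_t(x_1,h_1)+V_t(x_2,h_2).
\end{equation}
\end{lemma}
\begin{proof}
By the regularity of $V$, we may fix rational $t,x_i,h_i$ and work on the event $\{(x_1,h_2)\in D_t\}$. Let $\Pi^1=(c^1,H^1,X^1)$ be optimal from $(x_1,h_2)$, and let $\Pi^2=(c^2,H^2,X^2)$ be optimal from $(x_2,h_1)$. Put
\[
L_s=R_s\int_t^s\frac{(c^1_v-c^2_v)^+}{R_v}\,dv,\qquad
\nu=\inf\{s\ge t:\ L_s\ge X^2_s-X^1_s\ \text{ or }\ H^2_s\ge H^1_s\}.
\]
This is a stopping time by the d\'ebut theorem. We construct a plan $\Pi^-$ from $(x_1,h_1)$ and a plan $\Pi^+$ from $(x_2,h_2)$.

On $[t,\nu)$, set
\[
\Pi^-=(c^1\wedge c^2,\ H^2,\ X^1+L),\qquad \Pi^+=(c^1\vee c^2,\ H^1,\ X^2-L).
\]
These triples satisfy \eqref{wealth} with the portfolios of $\Pi^1$ and $\Pi^2$, respectively. Both wealth processes are at least $X^1\ge0$. Since $H^2<H^1$ before $\nu$,
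\[
\lambda H^2\le c^1\wedge c^2\le H^2,\qquad\lambda H^1\le c^1\vee c^2\le H^1.
\]

Suppose that $\nu<\infty$. Because $X^1$, $X^2$ and $L$ are continuous, $0\le L_\nu\le X^2_\nu-X^1_\nu$. Write $L_\nu=\kappa(X^2_\nu-X^1_\nu)$ with an $\mathcal F_\nu$-measurable $\kappa\in[0,1]$, taking $\kappa=1$ if $X^1_\nu=X^2_\nu$. The definition of $\nu$ and right-continuity give
\begin{equation}\label{dich}
\kappa=1\qquad\text{or}\qquad H^2_\nu\ge H^1_\nu.
\end{equation}
On $[\nu,\infty)$, set
\[
\Pi^-=(1-\kappa)\Pi^1+\kappa\Pi^2,\qquad\Pi^+=\kappa\Pi^1+(1-\kappa)\Pi^2.
\]
The wealth processes match at $\nu$ by the choice of $\kappa$. Neither peak falls at $\nu$. Indeed, $H^-_\nu\ge H^2_{\nu-}$ because $H^1_{\nu-}\ge H^2_{\nu-}$, and $H^+_\nu\ge H^1_\nu\ge H^1_{\nu-}$ by \eqref{dich}. This includes the case $\nu=t$, where $H^1_{t-}=h_2$ and $H^2_{t-}=h_1$. So $\Pi^\pm$ are plans from the required states.

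It remains to check that
\[
U(c^-,H^-)+U(c^+,H^+)\ge U(c^1,H^1)+U(c^2,H^2).
\]
After $\nu$ this follows from concavity of $U$. Before $\nu$ it is an equality when $c^1\ge c^2$. When $c^1<c^2$, the numbers $c^1-\alpha H^2$ and $c^2-\alpha H^1$ lie between $c^1-\alpha H^1$ and $c^2-\alpha H^2$ and have the same sum, so concavity of $u$ applies. Integrating gives \eqref{super}.
\end{proof}

We can now define the feedback maps. Let $f_t(x,h)$ be the right derivative of $V_t$ in $x$, and set $f_t(\lambda hA_t,h)=\infty$. With $\sup\emptyset=0$ and $\inf\emptyset=\infty$, put
\begin{align*}
C_t(x,h)&=c^*\big(f_t(x,h),h\big),\\
\eta_t(x)&=\sup\{\ell>0:\ (x,\ell)\in D_t\text{ and }V_t(x,\cdot)\text{ is constant on }(0,\ell]\}.
\end{align*}
Thus $\eta_t(x)$ is the highest inherited peak that costs nothing at wealth $x$. The thresholds are
\begin{align*}
W_{\rm bkrp}(t,h)&=\lambda hA_t,\\
W_{\rm low}(t,h)&=\inf\{x>\lambda hA_t:\ f_t(x,h)<P(h)\},\\
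W_{\rm ref}(t,h)&=\inf\{x>\lambda hA_t:\ f_t(x,h)<1\},\\
W_{\rm peak}(t,h)&=\inf\{x>\lambda hA_t:\ f_t(x,h)<p(h)\},\\
W_{\rm updt}(t,h)&=\inf\{x>\lambda hA_t:\ \eta_t(x)>h\}.
\end{align*}

\section{Threshold Theorem and Optimal Strategy}\label{thm}
\begin{theorem}[Threshold Theorem]\label{main}
Let Assumptions \ref{A1} and \ref{A2} hold.
\begin{enumerate}
\item[(i)] For $h_0>0$ and $x_0\ge\lambda h_0A_0$, Problem \eqref{problem} has an optimal strategy. Its wealth $X$, its right-continuous peak $H_t=h_{t+}$ and, up to a null set, its consumption $c$ are unique. They satisfy
\[
c_t=C_t(X_t,H_t)\ \text{ a.e.},\qquad H_t=h_0\vee\sup_{s\le t}\eta_s(X_s)\ \text{ for all $t$, a.s.}
\]
\item[(ii)] Almost surely, for all $t$, the function $\eta_t$ is nondecreasing, and $W_{\rm ref}$, $W_{\rm peak}$ and $W_{\rm updt}$ are nondecreasing in $h$. The optimal state stays in the effective region:
\[
W_{\rm bkrp}(t,H_t)\le X_t\le W_{\rm updt}(t,H_t)\qquad\text{for all }t.
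\]
The peak is constant on every interval $[s,t]$ on which $X_\cdot<W_{\rm updt}(\cdot,H_s)$. It is raised at time $0$ if $x_0>W_{\rm updt}(0,h_0)$, and it is not if $x_0<W_{\rm updt}(0,h_0)$.
\item[(iii)] For every stopping time $\tau$, almost surely and for all $h>0$, the thresholds at $(\tau,h)$ satisfy
\[
W_{\rm bkrp}\le W_{\rm low}\le W_{\rm ref}<W_{\rm peak}\le W_{\rm updt}\le\infty,\qquad W_{\rm peak}<\infty,
\]
and $W_{\rm low}<W_{\rm ref}$ if $\lambda<\alpha$. The function $C_\tau(\cdot,h)$ is continuous. It is strictly increasing on $[W_{\rm low},W_{\rm peak}]$, and
\[
C_\tau(x,h)\ \begin{cases}=\lambda h,&W_{\rm bkrp}\le x\le W_{\rm low},\\ \in(\lambda h,\alpha h],&W_{\rm low}<x\le W_{\rm ref},\\ \in(\alpha h,h),&W_{\rm ref}<x<W_{\rm peak},\\ =h,&W_{\rm peak}\le x.\end{cases}
\]
Moreover,
\begin{equation}\label{myopic}
f_\tau(x,h)\le(1-\alpha)\,u'\big((1-\alpha)h\big)\qquad\text{for }x\ge W_{\rm updt}.
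\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
The proof is given in Appendix \ref{appA}.
\end{proof}

\begin{remark}
\citet{LLY} place the updating boundary where \eqref{myopic} is an equality. By the theorem, this myopic level of marginal value is a one-sided bound in every market that satisfies Assumption \ref{A1}.
\end{remark}

\begin{remark}
The first and fourth inequalities between the thresholds can be equalities. Take a trivial filtration, no risky asset and $R_t=e^{\gamma t}$. By Jensen's inequality $c\equiv\gamma x$ is optimal, so $V(x,h)=\gamma^{-1}u(\min\{\gamma x-\alpha h,a\gamma x\})$. Then $W_{\rm bkrp}=W_{\rm low}$ and $W_{\rm peak}=W_{\rm updt}=h/\gamma$. At $x=h/\gamma$ the function $V$ has a kink and \eqref{myopic} is an equality.
\end{remark}

\section{Explicit Solution with Constant Coefficients}\label{bs}
Let $R_t=e^{rt}$ with $r>0$. Let there be one stock with drift $\mu>r$ and volatility $\sigma>0$, driven by a Brownian motion $B$. Put $\theta=(\mu-r)/\sigma$ and $k=\theta^2/2$, so that $M_t=e^{-(r+k)t-\theta B_t}$ and $A=1/r$. Let $q_1<0$ and $q_2>1$ be the roots of $kq(q-1)+(\gamma-r)q-\gamma=0$, and set
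\[
m=1-q_1>1,\qquad n=q_2-1>0.
\]
For $h\ge0$, consider the equation
\begin{equation}\label{zeq}
\Big[a+\delta\Big(\frac{p(h)}{P(h)}\Big)^n\Big]z^{n+1}-(n+1)z+an=0.
\end{equation}
The bracket lies in $[a,1]$ and is nonincreasing in $h$. The left side is strictly decreasing in $z\in[0,1]$, positive at $an/(n+1)$ and negative at $a$. So there is a unique root $z(h)\in(an/(n+1),a)$, and it is continuous and nonincreasing in $h$. The function
\[
b(h)=z(h)p(h)
\]
therefore decreases strictly to $0$. Let $\hat h$ be its inverse, with $\hat h(y)=0$ for $y\ge b(0)$. Finally, define
\begin{align}
\bar c(y,h)&=n\int_1^\infty c^*(yv,h)\,v^{-n-1}dv=h-\int_{-\delta h}^{ah}\Big(1\wedge\frac{y}{u'(v)}\Big)^n dv,\label{cbar}\\
\cX(y,h)&=\frac mr\int_0^1\bar c\big(yv,\ h\vee\hat h(yv)\big)\,v^{m-1}dv.\label{Xeq}
\end{align}

\begin{theorem}\label{explicit}
In this market, under Assumption \ref{A2}, $\cX(\cdot,h)$ is a decreasing bijection from $(0,\infty)$ onto $(\lambda h/r,\infty)$. Its inverse is $f(\cdot,h)$, and
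\[
W_{\rm low}=\cX(P(h),h),\quad W_{\rm ref}=\cX(1,h),\quad W_{\rm peak}=\cX(p(h),h),\quad W_{\rm updt}=\cX(b(h),h).
\]
For $x_0>\lambda h_0/r$, let $Y_t=f(x_0,h_0)e^{\gamma t}M_t$. The optimal plan is
\begin{equation}\label{cand}
H_t=h_0\vee\hat h\Big(\min_{s\le t}Y_s\Big),\qquad c_t=c^*(Y_t,H_t),\qquad X_t=\cX(Y_t,H_t),
\end{equation}
and the amount held in the stock is
\begin{equation}\label{pi}
\pi_t=\frac{\mu-r}{\sigma^2}\,m\Big(X_t-\frac{\bar c(Y_t,H_t)}{r}\Big).
\end{equation}
\end{theorem}

For $\lambda=\alpha$, equation \eqref{zeq} is the one in \citet[Corollary 3.6]{KW}, and our verification follows their reduction to optimal stopping.

\begin{corollary}\label{cor}
In this market, let $u$ be given by \eqref{expu}, with $r=\gamma$ and $\alpha>0$.
\begin{enumerate}
\item[(i)] The consumption plan of \citet[Theorem 4.1]{LLY} is not optimal at any initial state with $x_0>\lambda h_0/r$ for which it is defined.
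\item[(ii)] As $h\to\infty$, the optimal stock holding at $x=W_{\rm updt}(h)$ tends to $(\mu-r)/(\sigma^2ra\beta_2)$. For all large $h$, the risky proportion $\pi/x$ is strictly increasing in $x$ just below $W_{\rm updt}(h)$.
\end{enumerate}
\end{corollary}

Both results are proved in Appendix \ref{appC}.

\begin{remark}
The baseline parameters of \citet{LLY} are $\lambda=0.3$, $\alpha=0.7$, $r=\gamma=0.04$, $\mu=0.12$ and $\sigma=0.3$. Then $n\approx0.673$, and $z(h)$ lies between about $0.126$ and $0.136$, where the myopic rule uses $0.3$. By part (ii), for large peaks the risky proportion does not have the declining right end suggested by their numerical results.
\end{remark}

\section{Sensitivity to Price Jumps}\label{jumps}
If wealth can jump, the transfer $L$ in Lemma \ref{swap} can overshoot $X^2-X^1$. The threshold property itself can then fail.

\begin{proposition}\label{jump}
Let $\alpha=1/2$, $\lambda\in[0,1/2]$, $\gamma=1/25$ and $R_t=e^{\gamma t}$. There are a utility satisfying Assumption \ref{A2} and a market satisfying Assumption \ref{A1}, except for continuity of $S$, with the following property. For $h_0=9$, the optimal peak has $H_0=10$ if $x_0=394$, and $H_0=9$ if $x_0=536$.
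\end{proposition}
\begin{proof}
Choose $T$ with $e^{-\gamma T}=24/25$, so that $\int_0^Te^{-\gamma t}dt=1$ and $\int_T^\infty e^{-\gamma t}dt=24$. There are three scenarios, with probabilities $(0.01,0.24,0.75)$, and the true one is revealed at time $T$. Let $S_t=3+\Delta1_{\{t\ge T\}}$ with $\Delta=(-2,-1,1)$. An equivalent martingale measure exists, and $A=25$. Lemma \ref{exist} still holds, since its proof does not use continuity of $S$. Choose $u$ as in Assumption \ref{A2} with the following strictly decreasing values of $u'$:
\[
\begin{array}{c|ccccccccc}
v&0&2&3&4&5&6&7&10&15\\\hline
500\,u'(v)&500&450&300&183&162&150&100&64&56
\end{array}
\]
Consider the following two plans, in which $H$ is the running maximum of $c$. We write $N=500\,u'(c-H/2)$.
\[
\begin{array}{c|c|cc|cc}
x_0&\vartheta_T&c\text{ before }T&c\text{ after }T&N\text{ before }T&N\text{ after }T\\\hline
394&96&10&(8,12,20)&162&(300,150,64)\\
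536&192&8&(6,14,30)&183&(450,100,56)
\end{array}
\]
We claim that each is optimal from $(x_0,8)$. By concavity of $u$, it suffices to show that it maximizes
\[
\Lambda(c',H')=\E\int_0^\infty e^{-\gamma t}N_t\,(c'_t-H'_t/2)\,dt
\]
over all plans from that state. Let $I_0=\int_0^Te^{-\gamma t}c'_t\,dt$, and let $I_i=\int_T^\infty e^{-\gamma t}c'_t\,dt$ in scenario $i$. Nonnegative wealth gives $I_0+I_i\le x_0+\vartheta'_T\Delta_i$. Use $H'\ge I_0$ after $T$ in scenario $1$, and $H'\ge c'$ elsewhere. This yields
\[
\Lambda\le\Big(\frac{N_0}2-12w_1\Big)I_0+\sum_{i=1}^3w_iI_i,
\]
where $w=(3,18,24)$ for the first plan and $w=(4.5,12,21)$ for the second. In both cases $N_0/2-12w_1=\sum_iw_i$ and $\sum_iw_i\Delta_i=0$. Hence $\Lambda\le x_0\sum_iw_i$. Every inequality is an equality for the plan in the table, which proves the claim.

The first plan is also a plan from $(394,9)$, so it is optimal there. Suppose that the optimal plan from $(536,9)$ had $H_0>9$. By uniqueness at $(536,8)$, its payoff is strictly smaller than that of the second plan. Mixing in the second plan with a small weight keeps $H_0\ge9$ and raises the payoff, a contradiction.
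\end{proof}

The richer agent doubles the risky position and is worse off in the bad scenario. This makes a high peak more costly for that agent.

\section{Conclusion}\label{concl}
Under Assumptions \ref{A1} and \ref{A2}, optimal consumption with a peak-based reference point and a drawdown constraint is organized by five wealth thresholds. Completeness and the Markov property are not needed, while continuity of prices cannot be omitted. For general markets we have not determined the optimal portfolio explicitly, nor found conditions under which $W_{\rm updt}$ is finite.

\appendix
\section{Proof of the Threshold Theorem}\label{appA}
The proof uses Lemmas \ref{env} and \ref{peak} of Appendix \ref{appB}.

\begin{proof}[Proof of Theorem \ref{main}]
(i) An admissible strategy gives a plan with $H_t=h_{t+}$. The payoffs agree, because $h_t=h_{t+}$ for all but countably many $t$. Conversely, take the optimal plan from $(x_0,h_0)$ and replace $c$ by $(c\vee\lambda H)\wedge H$, which changes it only on a null set. By \eqref{esspeak}, its running maximum satisfies $H_{t-}\le h_t\le H_t$. The strategy is therefore admissible and has the same payoff. Existence and uniqueness follow from Lemma \ref{exist}, and the formula for $H$ is Lemma \ref{peak}.

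Fix $t$. Where $(X_t,H_t)$ is interior, Lemma \ref{env} and $c_s\le H_s\downarrow H_t$ give
\[
\esslim_{s\downarrow t}c_s=C_t(X_t,H_t)\quad\text{a.s.}
\]
Where $X_t=\lambda H_tA_t$, both sides equal $\lambda H_t$ by Lemma \ref{budget}. The Lebesgue differentiation theorem and Fubini's theorem give $c_t=C_t(X_t,H_t)$ a.e.

(ii) Let $x_1<x_2$ and $0<h<\ell<\eta_t(x_1)$. By Lemma \ref{swap},
\[
0\ge V_t(x_2,\ell)-V_t(x_2,h)\ge V_t(x_1,\ell)-V_t(x_1,h)=0.
\]
Hence $\eta_t(x_2)\ge\ell$, and $\eta_t$ is nondecreasing. Consequently $\eta_t(x)>h$ for $x>W_{\rm updt}(t,h)$, and $\eta_t(x)\le h$ for $x<W_{\rm updt}(t,h)$. Together with the formula for $H$, this gives $X_t\le W_{\rm updt}(t,H_t)$ and the assertions about raising the peak. The lower bound on $X_t$ follows from Lemma \ref{budget} and right-continuity.

Lemma \ref{swap} also shows that $f_t(x,h)$ is nondecreasing in $h$. Since $p$ is decreasing, the sets defining $W_{\rm ref}$ and $W_{\rm peak}$ shrink as $h$ grows. The same is clear for $W_{\rm updt}$.

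(iii) The $\sigma$-field $\mathcal F_\tau$ is complete. By measurable selection, a jointly measurable property that holds a.s.\ for each $\mathcal F_\tau$-measurable choice of its parameters holds a.s.\ for all parameters at once. Apply this to Lemmas \ref{exist}, \ref{env} and \ref{peak}. Almost surely, for all $(x,h)\in D_\tau$:
\begin{itemize}
\item $f_\tau(\cdot,h)$ is strictly decreasing, and it tends to $0$ at infinity by \eqref{bounds};
\item $c^*(f_\tau(x-,h),h)=c^*(f_\tau(x,h),h)$, and $f_\tau(\lambda hA_\tau+,h)\ge P(h)$;
\item $f_\tau(x,h)\le ap(h)$ whenever $\eta_\tau(x)>h$.
\end{itemize}
Since $f_\tau(\cdot,h)$ is right-continuous in the interior, the first two properties show that $C_\tau(\cdot,h)$ is continuous on $[\lambda hA_\tau,\infty)$. It is nondecreasing, starts at $\lambda h$ and reaches $h$ at a finite wealth level. Formula \eqref{cstar} now gives the four cases and the strict monotonicity. The values at $W_{\rm low}$, $W_{\rm ref}$ and $W_{\rm peak}$ are $\lambda h$, $\alpha h$ and $h$, which gives the strict inequalities. The third property and $ap(h)<p(h)$ give $W_{\rm peak}\le W_{\rm updt}$. The third property also gives \eqref{myopic}, with right-continuity used at $x=W_{\rm updt}$.
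\end{proof}

\section{Auxiliary Lemmas for Theorem \ref{main}}\label{appB}
\begin{lemma}\label{env}
Let $(c,H,X)$ be optimal from an interior state $(\xi,\chi)$ at $\tau$. Let $f^+\le f^-$ be the right and left derivatives of $V_\tau(\cdot,\chi)$ at $\xi$. Then, almost surely,
\[
\esslim_{s\downarrow\tau}\,(c_s\wedge\chi)=c^*(f^+,\chi)=c^*(f^-,\chi),\qquad\text{and}\qquad f^-\le ap(\chi)\ \text{ on }\{H_\tau>\chi\}.
\]
Moreover, $f_\tau(\lambda\chi A_\tau+,\chi)\ge P(\chi)$ a.s.
\end{lemma}
\begin{proof}
Fix a rational $y>0$. Put $\hat c=c^*(y,\chi)$ and $\psi_s=e^{-\gamma(s-\tau)}R_s/R_\tau$. For a locally integrable optional process $g\ge0$, let
\[
\Gamma_s=\int_\tau^s\frac{R_\tau}{R_v}g_v\,dv,\qquad\rho_\eps=\inf\{s\ge\tau:\Gamma_s\ge\eps\},\qquad \mathcal B(g)=\{\Gamma_s>0\text{ for all }s>\tau\}.
\]
The event $\mathcal B(g)$ belongs to $\mathcal F_\tau$, by right-continuity of the filtration. On this event $\rho_\eps\downarrow\tau$ as $\eps\downarrow0$.

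\emph{Step 1: $f^+\ge y$ on $\mathcal B(g)$ for $g=(\hat c-c)^+$.} Start with wealth $\xi+\eps$. Keep the portfolio and the peak, and consume $c\vee\hat c$ in place of $c$ until $\rho_\eps$. This is a plan, since $\hat c\le\chi\le H$. Where $g>0$ we have $\hat c>\lambda\chi$, so $u'(\hat c-\alpha H)\ge u'(\hat c-\alpha\chi)\ge y$. Utility therefore rises by at least $yg$, and
\begin{equation}\label{up}
\cV_\tau(\xi+\eps,\chi)-\cV_\tau(\xi,\chi)\ge y\,\E_\tau\int_\tau^{\rho_\eps}\psi_s\,d\Gamma_s.
\end{equation}
On $\mathcal B(g)$, the integral divided by $\eps$ tends to $1$. Fatou's lemma gives the claim.

\emph{Step 2: $f^-\le y$ on $\mathcal B(g)\cap\{y\ge ap(\chi)\}$ for $g=(c-\hat c)^+$.} We work on this event. We have $U(c,H)\le U(c,\chi\vee c)$. For $c>\chi$, concavity gives $U(c,c)-U(\chi,\chi)\le ap(\chi)(c-\chi)\le y(c-\chi)$. Together with the definition of $\hat c$, this yields
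\begin{equation}\label{loss}
U(c,H)-U(c\wedge\hat c,\chi)\le yg.
\end{equation}
Let $w_s=(X_s-\lambda\chi A_s)/R_s$, which is continuous with $w_\tau>0$, and put
\[
\nu=(\tau+1)\wedge\inf\{s\ge\tau:\ w_s\le w_\tau/2\ \text{ or }\ \psi_s\ge2\}>\tau.
\]
On $\{\eps\le R_\tau w_\tau/4\}$, start with wealth $\xi-\eps$ and keep the portfolio. Use consumption $c\wedge\hat c$ and peak $\chi$ until $\nu\wedge\rho_\eps$, and continue optimally. Up to that time, the discounted surplus over $\lambda\chi A$ is $w_s-(\eps-\Gamma_s)/R_\tau\ge w_\tau/4$, so this is a plan.

If $\rho_\eps\le\nu$, the new plan has the original wealth at $\rho_\eps$ and no higher peak, so no continuation value is lost. If $\nu<\rho_\eps$, its discounted surplus at $\nu$ is short by at most $\eps/R_\tau$. By \eqref{bounds}, the value with peak $\chi$ is a concave function of the discounted surplus with oscillation at most $K=(\bar u-u(-\delta\chi))/\gamma$. Its slope beyond $w_\tau/4$ is thus at most $4K/w_\tau$. Using \eqref{loss}, we obtain
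\[
\frac{\cV_\tau(\xi,\chi)-\cV_\tau(\xi-\eps,\chi)}{\eps}\le y\,\E_\tau\Big[\sup_{[\tau,\nu\wedge\rho_\eps]}\psi\Big]+\frac{4K}{R_\tau w_\tau}\,\mathbb P(\nu<\rho_\eps\mid\mathcal F_\tau).
\]
The right side tends to $y$ by dominated convergence.

\emph{Step 3: the limit of consumption.} By Step 1, for each rational $y>f^+$ we have $c\ge c^*(y,\chi)$ a.e.\ on a right neighbourhood of $\tau$. Hence the essential lower limit of $c\wedge\chi$ is at least $c^*(f^+,\chi)$. If $f^->ap(\chi)$, Step 2 with $y\uparrow f^-$ shows that the essential upper limit is at most $c^*(f^-,\chi)$. If $f^-\le ap(\chi)$, this bound is trivial, because $c^*(f^-,\chi)=\chi$. Since $c^*(f^-,\chi)\le c^*(f^+,\chi)$, all these quantities are equal.

On $\{H_\tau>\chi\}$, formula \eqref{esspeak} shows that $\mathcal B((c-\hat c)^+)$ occurs for every $y$. Step 2 with $y\downarrow ap(\chi)$ gives $f^-\le ap(\chi)$.

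\emph{Step 4: the lower boundary.} Let $\xi_0=\lambda\chi A_\tau$. The optimal plan from $(\xi_0,\chi)$ has $c=\lambda\chi$ and $H=\chi$. Let $c^j$ be optimal from $(\xi_0+2^{-j},\chi)$. By Lemma \ref{budget},
\[
\E_\tau\int_\tau^\infty M_s\sum_{j\ge1}(c^j_s-\lambda\chi)\,ds\le M_\tau,
\]
so $c^j\to\lambda\chi$ a.e. Since $U(c^j,H^j)\le U(c^j,\chi)\le\bar u$, Fatou's lemma shows that $\cV_\tau(\cdot,\chi)$ is continuous at $\xi_0$. Inequality \eqref{up} is also valid at $\xi_0$, where $\mathcal B((\hat c-c)^+)=\{y<P(\chi)\}$. The right derivative at $\xi_0$ is therefore at least $P(\chi)$. By concavity and continuity, it equals $f_\tau(\xi_0+,\chi)$.
\end{proof}

\begin{lemma}\label{peak}
The optimal plan from a state $(\xi,\chi)$ at $\tau$ has $H_\tau\ge\eta_\tau(\xi)$ a.s. The optimal plan from $(x_0,h_0)$ at time $0$ satisfies $H_t=h_0\vee\sup_{s\le t}\eta_s(X_s)$ for all $t$, a.s.
\end{lemma}
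\begin{proof}
Let $\ell$ be rational. On $\{\chi<\ell<\eta_\tau(\xi)\}$, the optimal plan from $(\xi,\ell)$ is also optimal from $(\xi,\chi)$. Uniqueness gives $H_\tau\ge\ell$ there, which proves the first assertion.

Now take the optimal plan from $(x_0,h_0)$. Applied at $(X_\tau,H_\tau)$, the first assertion gives $\eta_\tau(X_\tau)\le H_\tau$ for every stopping time $\tau$. The process $\eta_t(X_t)$ is optional, because only rational peaks are needed in the definition of $\eta$. By the optional section theorem, $H_t\ge h_0\vee\sup_{s\le t}\eta_s(X_s)$ for all $t$.

For the reverse inequality, fix rationals $\ell>h_0$ and $h'\in(0,\ell)$. Let $\tau=\inf\{t:H_t\ge\ell\}$. Let $(c',H',X')$ be optimal from $(X_\tau,h')$ at $\tau$, and put
\[
\Xi=\cV_\tau(X_\tau,h')-\cV_\tau(X_\tau,H_\tau)\ge0.
\]
Take $\eps>0$ so small that $\ell_\eps=(1-\eps)\ell>h_0$. Before $\tau$, use the original portfolio with $(c\wedge\ell_\eps,H\wedge\ell_\eps)$. From $\tau$ on, use the mixture $(1-\eps)(c,H,X)+\eps(c',H',X')$, and leave the earlier savings in the bank. The new peak is at most $\ell_\eps$ before $\tau$ and at least $\ell_\eps$ afterwards, so this is a plan from $(x_0,h_0)$.

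Before $\tau$, utility can fall only where $\ell_\eps<c\le H<\ell$. There it falls by at most $u(ac)-u(a\ell_\eps)\le\eps\ell$. By concavity, the payoff after $\tau$ rises by at least $\eps\Xi$. Optimality of the original plan therefore gives
\[
\E\big[e^{-\gamma\tau}\Xi\,1_{\{\tau<\infty\}}\big]\le\ell\,\E\int_0^\infty e^{-\gamma t}1_{\{\ell_\eps<H_t<\ell\}}\,dt.
\]
The right side tends to $0$ as $\eps\downarrow0$, so $\Xi=0$.

Thus $\cV_\tau(X_\tau,h')$ is the same for all rational $h'\in(0,\ell)$. This excludes $X_\tau=0$, which could occur only for $\lambda=0$ and would give the value $u(-\alpha h')/\gamma$. Since also $X_\tau\ge\lambda\ell A_\tau$, the states $(X_\tau,h')$ are interior. Hence $\eta_\tau(X_\tau)\ge\ell$. Finally, $H_t\ge\ell$ implies $\tau\le t$, and the formula follows.
\end{proof}

\section{Proofs of Other Results in Sections \ref{primal} and \ref{bs}}\label{appC}
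We use two published results.
\begin{itemize}
\item[(K)] Every sequence of nonnegative measurable functions on a finite measure space has forward convex combinations that converge a.e.\ in $[0,\infty]$ \citep[Lemma A1.1]{DS}.
\item[(F)] Consider a semimartingale market in discounted units. Let $\mathcal Z$ be the set of strictly positive local martingales $Z'$ with $Z'_0=1$ whose product with every nonnegative self-financing wealth process is a local martingale. Suppose that $\mathcal Z\ne\emptyset$. For an optional $g\ge0$, the stream $g_te^{-t}dt$ can be financed from unit capital with nonnegative wealth if and only if $\E\int_0^\infty Z'_tg_te^{-t}dt\le1$ for all $Z'\in\mathcal Z$ \citep[Lemma 3.1 of the arXiv version]{CCFM}.
\end{itemize}
By Fatou's lemma, the set of financeable $g$ in (F) is closed under a.e.\ convergence.

\begin{proof}[Proof of Lemma \ref{exist}]
The payoffs are directed upward, so there are plans $(c^j,H^j,X^j)$ whose payoffs increase to $\cV_\tau(\xi,\chi)$. By (K) and concavity, we may assume that $c^j\to c$ and $H^j\to H$ a.e., with the payoffs still converging to $\cV_\tau(\xi,\chi)$. We take for $H$ the right-continuous version of $\limsup_jH^j$. Lemma \ref{budget} and Fatou's lemma give $c<\infty$ a.e. Since $U\le\bar u$, Fatou's lemma shows that the payoff of $(c,H)$ is at least $\cV_\tau(\xi,\chi)>-\infty$. As $\alpha>0$ and $u(-\infty)=-\infty$, the process $H$ is finite.

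To finance $c$, apply (F) in the market $S-S_{\cdot\wedge\tau}$ to
\[
g^j_t=e^t\,\frac{R_\tau c^j_t}{\xi R_t}\,1_{\{t\ge\tau,\ \xi>0\}},
\]
pass to the limit, and multiply the resulting portfolio by $\xi/R_\tau$. On $\{\xi=0\}$ all consumption rates vanish. This proves existence. The part after $\nu$ is optimal, since otherwise it could be replaced by a better plan.

The right side of \eqref{esspeak} is adapted, right-continuous and nondecreasing. It is at most $H$, and it dominates $c$ a.e. Since $U$ is strictly decreasing in $h$, optimality forces \eqref{esspeak}.

Averaging two optimal plans shows, by strict concavity of $u$, that $\zeta=c-\alpha H$ is unique a.e. We have $\zeta\le aH$. If $H_t>\chi$, then \eqref{esspeak} gives $H_t\le\lim_{t'\downarrow t}\esssup_{[\tau,t']}\zeta+\alpha H_t$. Hence
\[
aH_t=a\chi\vee\lim_{t'\downarrow t}\ \esssup_{[\tau,t']}\zeta,
\]
and both $H$ and $c$ are unique.

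Since the value is attained, $\cV_\tau<\bar u/\gamma$. Constant consumption $\xi/A_\tau$ shows that $\cV_\tau\to\bar u/\gamma$ as $\xi\to\infty$. By concavity, $\cV_\tau$ is strictly increasing in $\xi$. If it were affine between two wealth levels on some event, the two optimal plans would have the same $\zeta$ there, and hence the same payoff. This is impossible, so $\cV_\tau$ is strictly concave in $\xi$. Finally, $\cV_\nu(X_\nu,H_\nu)$ is the payoff of $(c,H)$ after $\nu$, so strict monotonicity determines $X_\nu$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{field}]
Put $v_\tau(w,h)=\cV_\tau(\lambda hA_\tau+wR_\tau,h)$ for $\mathcal F_\tau$-measurable $w\ge0$ and $h>0$. This map is concave and obeys \eqref{bounds}. The usual chord argument shows that it is Lipschitz for arguments with values in a compact subset of $(0,\infty)^2$, with a deterministic constant independent of $\tau$.

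Fix constants $w,h>0$, and let $N_\tau=e^{-\gamma\tau}[v_\tau(w,h)-u(-\delta h)/\gamma]$. Let $\tau\le\nu$ be bounded. Holding $\lambda h$ perpetuities and $w$ units of the bank account until $\nu$ gives $N_\tau\ge\E_\tau N_\nu$. Next let $\tau_j\downarrow\tau$ be bounded. Following the optimal plan from $\tau$ to $\tau_j$ gives
\[
e^{-\gamma\tau}v_\tau(w,h)\le\E_\tau\big[\bar u\,(\tau_j-\tau)+e^{-\gamma\tau_j}v_{\tau_j}(w_j,h)\big],\qquad w_j=\frac{X_{\tau_j}-\lambda hA_{\tau_j}}{R_{\tau_j}}\to w.
\]
The differences $v_{\tau_j}(w_j,h)-v_{\tau_j}(w,h)$ are bounded and tend to $0$ a.s. Hence $\E N_{\tau_j}\to\E N_\tau$.

The bounded supermartingale $(N_t)$ thus has a right-continuous modification $\tilde N$. By locality, $\tilde N_\tau=N_\tau$ if $\tau$ takes finitely many values. Approximate a bounded $\tau$ from above by such times $\tau_j$. Then $\tilde N_\tau=\lim_j\E_\tau N_{\tau_j}\le N_\tau$, and the expectations agree, so $\tilde N_\tau=N_\tau$. Locality extends this to all $\tau$.

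Choose these versions for all rational $(w,h)$. By right-continuity, the Lipschitz bounds hold for all $t$ outside one null set, so the field extends continuously to $(0,\infty)^2$. It represents $v_\tau$ at random arguments, by locality and the Lipschitz bounds. Set $V_t(x,h)=v_t((x-\lambda hA_t)/R_t,h)$. Concavity and monotonicity pass from rational arguments and times to all others.
\end{proof}

\begin{proof}[Proof of Theorem \ref{explicit}]
Fix $y>0$, let $Y_t=ye^{\gamma t}M_t$, and define $(c,H,X)$ by \eqref{cand}.

\emph{Step 1: the dual problem.} Let $\tilde U(y,h)=\max_{\lambda h\le c\le h}\{U(c,h)-yc\}$. Its derivative in $h$ is
\[
F(y,h)=ap(h)-y+a\,(y-p(h))^++\delta\,(y-P(h))^+.
\]
This is nonincreasing in $y$ and at most $ap(h)$, and $\int_0^\infty ap(h)\,dh=\bar u$. For any peak process $H'$, put $\tau_\ell=\inf\{t:H'_t\ge\ell\}$. Fubini's theorem gives
\begin{equation}\label{layers}
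\E\int_0^\infty e^{-\gamma t}\big[\tilde U(Y_t,H'_t)-\tilde U(Y_t,h_0)\big]dt=\int_{h_0}^\infty\E\int_{\tau_\ell}^\infty e^{-\gamma t}F(Y_t,\ell)\,dt\,d\ell.
\end{equation}
For fixed $h$, both $\tilde U$ and $F$ grow at most linearly in $y$, and $\E[e^{-\gamma t}Y_t]=ye^{-rt}$.

Fix $\ell$ and drop it from the notation. Let $G(y)=q_2\int_1^\infty F(yv)v^{-q_2-1}dv$. Then $G$ is nonincreasing, $G\le F$ and $yG'=q_2(G-F)$. For $K\ge y$,
\[
q_2\int_1^\infty(yv-K)^+v^{-q_2-1}dv=\frac Kn\Big(\frac yK\Big)^{n+1}.
\]
So for $0<z\le1$, the quantity $nG(zp)/p$ equals the left side of \eqref{zeq}. In particular, $G(b)=0$. Define
\[
\phi(y)=\frac1{kq_2}\int_b^{y\vee b}\Big(\frac yv\Big)^{q_1}G(v)\,\frac{dv}v\le0.
\]
The function $\phi$ is $C^1$ and piecewise $C^2$, and both $\phi$ and $y\phi'$ grow at most linearly. The generator of $Y$ minus $\gamma$ is $\mathcal L=k(y\partial_y-q_2)(y\partial_y-q_1)$. Hence $\mathcal L\phi+F=0$ for $y>b$, while $\mathcal L\phi+F=F\ge G\ge0$ for $y<b$. It\^o's formula and dominated convergence give
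\[
\phi(y)\le\E\int_0^\tau e^{-\gamma t}F(Y_t)\,dt
\]
for every stopping time $\tau$, with equality for $\tau=\inf\{t:Y_t\le b\}$. For $H'=H$ and $\ell>h_0$, this time is $\tau_\ell$. Therefore $H$ maximizes \eqref{layers}.

\emph{Step 2: the cost of the plan.} Under the risk-neutral law, $\ln Y$ is a Brownian motion with drift $\gamma-r+k$ and variance rate $2k$. Its Laplace exponent equals $r$ at $-m$ and at $n$. We use the Wiener--Hopf factorization at an independent exponential time of rate $r$ \citep[Chapter VI]{Ber}. It says that $\min Y/y$ and $Y/\min Y$ are independent, with densities $mv^{m-1}$ on $(0,1)$ and $nv^{-n-1}$ on $(1,\infty)$. Thus
\[
\E\int_0^\infty M_tc_t\,dt=\cX(y,h_0).
\]
This is finite. Indeed, $m>1$, and $b(h)\le au'(ah)\le\bar u/h$ gives $\hat h(y)\le\bar u/y$.

The function $g(y)=\bar c(y,h\vee\hat h(y))$ is continuous and nonincreasing, and it tends to $\lambda h$ as $y\to\infty$. It tends to $\infty$ as $y\downarrow0$, because $\bar c(b(\ell),\ell)\ge(1-a^n)\ell$. By \eqref{Xeq},
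\begin{equation}\label{Xy}
-y\,\cX_y(y,h)=m\big(\cX(y,h)-g(y)/r\big)>0,
\end{equation}
and $\cX(\cdot,h)$ is a bijection as claimed.

\emph{Step 3: the portfolio.} By \eqref{cbar}, $\bar c$ is $C^1$, with $0\le\bar c_h\le1$ and $-y\bar c_y=n(c^*-\bar c)$. On $\{y\ge b(h)\}$, Fubini's theorem gives
\[
\cX(y,h)=\frac mr\,y^{-m}\Big[\int_0^yv^{m-1}\bar c(v,h)\,dv+\int_h^\infty\!\!\int_0^{b(\ell)}v^{m-1}\bar c_h(v,\ell)\,dv\,d\ell\Big].
\]
The right side is $C^2$ in $y$ and $C^1$ in $h$. The pair $(Y,H)$ is continuous and stays in this region. By It\^o's formula and \eqref{Xy}, $X$ is a continuous semimartingale with martingale part $\int\sigma\pi\,dB$, where $\pi$ is given by \eqref{pi}. By Step 2 and the Markov property, $MX+\int_0^\cdot M_sc_s\,ds$ is a martingale. This determines the drift:
\[
dX_t=\big(rX_t+(\mu-r)\pi_t-c_t\big)dt+\sigma\pi_t\,dB_t.
\]
So $(c,H,X)$ is a plan with initial wealth $\cX(y,H_0)=\cX(y,h_0)$.

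\emph{Step 4: optimality.} By Lemma \ref{budget} and Step 1, for every $x>\lambda h_0/r$,
\[
V_0(x,h_0)\le\E\int_0^\infty e^{-\gamma t}\tilde U(Y_t,H_t)\,dt+xy.
\]
Our plan attains this bound when $x=\cX(y,h_0)$. It is therefore optimal, and $y$ is a supergradient of $V_0(\cdot,h_0)$ at that point. The inverse of $\cX(\cdot,h_0)$ is continuous, so it equals $f(\cdot,h_0)$. The same argument applies from any starting time. This identifies $W_{\rm low}$, $W_{\rm ref}$ and $W_{\rm peak}$. By Theorem \ref{main}(i), $h_0\vee\eta(x)=h_0\vee\hat h(y)$. Thus $\eta(x)>h_0$ exactly when $y<b(h_0)$, which identifies $W_{\rm updt}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
(i) By Appendix A and Lemma B.2 of \citet{LLY}, their peak and consumption have the form \eqref{cand}, with some multiplier $y'$ and with $b$ replaced by $ap$. If their plan were optimal, it would coincide with ours by uniqueness. The set $\{p(h_0)<Y_t<P(h_0)\}$ has positive measure. On it, consumption lies strictly between $\lambda H_t$ and $H_t$, and so determines $Y_t$. Hence $y'=Y_0$. Since $b<ap$, their peak exceeds ours as soon as $\min Y<ap(h_0)$. This has positive probability, a contradiction.

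(ii) Let $z_\infty=\lim_{h\to\infty}z(h)\in(0,a)$. By \eqref{cbar}, the function
\[
d(h):=h-\bar c(b(h),h)=z(h)^n\Big[\frac{1-p(h)^n}{n\beta_2}+p(h)^n\,\frac{1-P(h)^{-n}}{n\beta_1}\Big]
\]
is bounded and tends to $z_\infty^n/(n\beta_2)$. For $v\in(0,1)$, put $h_v=\hat h(vb(h))\ge h$. Then
\[
a\beta_2(h_v-h)=-\ln v+\ln\frac{z(h_v)}{z(h)},
\]
which lies in $[0,-\ln v]$ and tends to $-\ln v$. At $y=b(h)$, dominated convergence gives
\[
r\cX-\bar c=m\int_0^1\big[h_v-h-d(h_v)+d(h)\big]v^{m-1}dv\ \longrightarrow\ \frac1{ma\beta_2}.
\]
The limit of the stock holding now follows from \eqref{pi}. Also by \eqref{pi}, $\pi/x$ is an increasing function of $\cX/\bar c$. At $y=b(h)$,
\[
-h\,y\,\partial_y\ln\frac{\cX}{\bar c}=h\Big[m\,\frac{r\cX-\bar c}{r\cX}-n\,\frac{h-\bar c}{\bar c}\Big]\ \longrightarrow\ \frac{a^{-1}-z_\infty^n}{\beta_2}>0.
\]
The derivative is continuous in $y$, and wealth decreases in $y$. This proves the last assertion.
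\end{proof}

\begin{thebibliography}{99}
\bibitem[Arun(2012)]{Arun} T. Arun. The Merton problem with a drawdown constraint on consumption. arXiv:1210.5205, 2012.
\bibitem[Bank and El~Karoui(2004)]{BEK} P. Bank and N. El Karoui. A stochastic representation theorem with applications to optimization and obstacle problems. \emph{Annals of Probability}, 32:1030--1067, 2004.
\bibitem[Benveniste and Scheinkman(1979)]{BS} L. M. Benveniste and J. A. Scheinkman. On the differentiability of the value function in dynamic models of economics. \emph{Econometrica}, 47:727--732, 1979.
\bibitem[Bertoin(1996)]{Ber} J. Bertoin. \emph{L\'evy Processes}. Cambridge University Press, 1996.
\bibitem[Chau et~al.(2017)]{CCFM} H. N. Chau, A. Cosso, C. Fontana and O. Mostovyi. Optimal investment with intermediate consumption under no unbounded profit with bounded risk. \emph{Journal of Applied Probability}, 54:710--719, 2017. arXiv:1509.01672.
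\bibitem[Delbaen and Schachermayer(1994)]{DS} F. Delbaen and W. Schachermayer. A general version of the fundamental theorem of asset pricing. \emph{Mathematische Annalen}, 300:463--520, 1994.
\bibitem[Deng et~al.(2022)]{DLPY} S. Deng, X. Li, H. Pham and X. Yu. Optimal consumption with reference to past spending maximum. \emph{Finance and Stochastics}, 26:217--266, 2022.
\bibitem[Dybvig(1995)]{Dyb} P. H. Dybvig. Dusenberry's ratcheting of consumption: optimal dynamic consumption and investment given intolerance for any decline in standard of living. \emph{Review of Economic Studies}, 62:287--313, 1995.
\bibitem[Guan et~al.(2025)]{GGZL} C. Guan, X. Gu, W. Zhang and X. Li. Optimal consumption-investment for general utility with a drawdown constraint over a finite-time horizon. arXiv:2507.05115, 2025.
\bibitem[Guasoni et~al.(2020)]{GHR} P. Guasoni, G. Huberman and D. Ren. Shortfall aversion. \emph{Mathematical Finance}, 30:869--920, 2020.
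\bibitem[Ha et~al.(2026)]{HJO} G. Ha, J. Jeon and J. Oh. Consumption adjustment with mean-reverting risk premia: a singular stochastic control approach. arXiv:2610.14524, 2026.
\bibitem[Jeon(2026)]{Jeon} J. Jeon. Optimal consumption and portfolio choice with two adjustable spending standards. arXiv:2612.19698, 2026.
\bibitem[Jeon and Park(2021)]{JP} J. Jeon and K. Park. Portfolio selection with drawdown constraint on consumption: a generalization model. \emph{Mathematical Methods of Operations Research}, 93:243--289, 2021.
\bibitem[Kim and Wong(2026)]{KW} J. Kim and H. Y. Wong. Duality of shortfall aversion. arXiv:2610.32350, 2026.
\bibitem[Kramkov and S\^{\i}rbu(2006)]{KS} D. Kramkov and M. S\^{\i}rbu. On the two-times differentiability of the value functions in the problem of optimal investment in incomplete markets. \emph{Annals of Applied Probability}, 16:1352--1384, 2006.
\bibitem[Liang et~al.(2022)]{LLY} Z. Liang, X. Luo and F. Yuan. Consumption-investment decisions with endogenous reference point and drawdown constraint. arXiv:2204.00530, 2022.
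\bibitem[Riedel(2009)]{Rie} F. Riedel. Optimal consumption choice with intolerance for declining standard of living. \emph{Journal of Mathematical Economics}, 45:449--464, 2009.
\bibitem[Tanana(2021)]{Tan} A. Tanana. Utility maximization with ratchet and drawdown constraints on consumption in incomplete semimartingale markets. arXiv:2108.00337, 2021.
\bibitem[Topkis(1998)]{Top} D. M. Topkis. \emph{Supermodularity and Complementarity}. Princeton University Press, 1998.
\end{thebibliography}

\end{document}
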